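# A Sharp Mixed-Volume Bound for Exact K-Adaptability over Translates of the Uncertainty Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In K-adaptability, a decision maker prepares K second-stage policies and later implements the best one. If uncertainty affects only the objective, the known general guarantees of exactness require K to grow linearly with the dimension. We show that they are the extreme case of an inequality that holds for every K. For compact decision sets, costs that are continuous and concave in the parameters, and a compact convex uncertainty set, we bound the volume of the translates of that set for which K policies are not exact by a mixed volume. The inequality is sharp, and it implies the theorem of Hanasusanto, Kuhn and Wiesemann. If the location of the uncertainty set carries isotropic Gaussian noise of standard deviation σ, the expected number of policies needed is at most 1 + w/σ, where w is the Gaussian width of the set. For a budget set with d parameters and budget Γ, this is at most 1 + (Γ/σ)√(2 ln(1 + d/Γ)), whereas an adversarial location can require d policies. For fixed σ and fixed integer Γ, the leading constant is optimal as d → ∞.

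*Key words:* robust optimization, two-stage problems, K-adaptability, mixed volumes, smoothed analysis

## 1. Introduction

Two-stage robust optimization allows some decisions to wait until the uncertain parameters have been observed. When these decisions are discrete, the optimal response is hard to compute and even to describe. Bertsimas and Caramanis (2010) therefore proposed to prepare K responses in advance. The basic question about this approximation is how large K must be for nothing to be lost.

Hanasusanto et al. (2015) considered this question for the problem

$$\min_{x\in\mathcal X}\ \max_{\xi\in\Xi}\ \Big[\xi^\top Cx+\min_{y\in\mathcal Y}\{\xi^\top Qy:\ Tx+Wy\le h\}\Big],\tag{$\mathcal{PO}$}$$

where $\mathcal Y\subseteq\{0,1\}^M$ and $\Xi\subseteq\mathbb R^d$ is a polytope. Their Theorem 1 states that

$$K=\min\{\dim\mathcal Y,\ \operatorname{rk}Q\}+1\tag{1}$$

policies attain the optimal value. Buchheim and Kurtz (2017) showed that, without a first stage, the problem with more policies than variables is as easy as its deterministic counterpart. Subramanyam et al. (2020) treated mixed-integer recourse. The closest work to ours is Kurtz (2024, Theorem 2), who proved that $d+1$ policies suffice for convex uncertainty sets and continuous objectives that are concave in $\xi$. For smaller K, Kurtz (2021, 2024) bounds the loss in objective value. To our knowledge, no earlier general result guarantees exactness when K is well below the dimension.

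The reason is that the linear bound cannot be lowered for every instance. The following example is essentially Example 4 of Kurtz (2024), to which we add a location parameter.

**Example 1.** *One of $d$ items must be selected. The cost vector lies in $c+\Delta$, where $c\in\mathbb R^d$ and $\Delta=\{u\ge0:\sum_iu_i=1\}$. If the items in $S$ have been prepared, the adversary raises their lowest costs to the common level $\tau_S$ that solves $\sum_{i\in S}(\tau_S-c_i)_+=1$. Let $\tau$ be this level when all items are prepared. Then $\tau_S=\tau$ if and only if $S$ contains every $i$ with $c_i<\tau$. For $c=0$, all $d$ policies are needed, so (1) is attained.*

This example depends on ties among the nominal costs. We will see that Gaussian noise of any fixed size reduces the expected number of policies to order $\sqrt{\ln d}$. This paper shows that such fragility is a general phenomenon. We keep an arbitrary instance fixed, translate its uncertainty set, and measure the set of translates for which K policies fail.

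The probabilistic form of our results belongs to smoothed analysis (Spielman and Teng 2004). Isolation and stability results for binary programs (Mulmuley et al. 1987, Beier and Vöcking 2006, Friedlander 2026) show that one solution typically remains optimal on a small neighborhood of a random cost vector. They thus concern the case K = 1. We treat every K, uncertainty sets of any size, and first-stage decisions that are optimized after the location is known.

Our contributions are as follows.

1. For convex uncertainty sets and concave costs, we bound every binomial moment of the required number of policies, integrated over the translates, by a mixed volume. The bound does not depend on the decision sets or on the cost function. The guarantee (1) follows from the case in which the mixed volume vanishes.
2. We deduce explicit guarantees for random locations. For budget sets with a fixed budget and noise level, $O(\sqrt{\ln d})$ policies are exact with high probability under Gaussian noise. Under independent noise with bounded unimodal densities, $O(\sqrt d)$ policies suffice.
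3. We show that both rates are optimal. We also show that, for every polytope $\Xi$, the constant in the main inequality cannot be improved, even within the class $\mathcal{PO}$.

The results have two limits. At a single adversarially chosen location they give nothing below the dimension bound, which Example 1 shows to be unavoidable. They also do not cover uncertain constraints.

Section 2 presents the main inequality, Section 3 applies it to random locations, Section 4 establishes sharpness, and Section 5 concludes. The proofs are collected in the E-Companion.

**Notation.** The Euclidean unit ball is $\mathbb B$, and $\kappa_i$ is its volume in dimension $i$, with $\kappa_0=1$. We write $\operatorname{vol}_i$ for $i$-dimensional volume and $\operatorname{vol}=\operatorname{vol}_d$. The linear subspace parallel to the affine hull of $G$ is $\operatorname{lin}G$. A convex body is a compact convex set with nonempty interior. A polytope counts as a face of itself. Random objects carry a tilde, and $\tilde g$ is a standard Gaussian vector in $\mathbb R^d$. We set $\binom\infty j=\infty$ for $j\ge1$.

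## 2. The K-Adaptability Problem with a Translated Uncertainty Set

Throughout the paper, an *instance* consists of:

- compact sets $\mathcal X\subseteq\mathbb R^N$ and $\mathcal Y\subseteq\mathbb R^M$;
- feasible sets $\mathcal Y(x)\subseteq\mathcal Y$, $x\in\mathcal X$, which do not depend on $\xi$ and are not all empty;
- a continuous cost function $f:\mathcal X\times\mathcal Y\times\mathbb R^d\to\mathbb R$ that is concave in its last argument;
- a nonempty compact convex set $\Xi\subseteq\mathbb R^d$.

This includes every feasible problem $\mathcal{PO}$, as well as problems with continuous or mixed-integer recourse.

A *menu* is a pair $(x,S)$ with $x\in\mathcal X$ and $\emptyset\ne S\subseteq\mathcal Y(x)$. Its size is $|S|$. Its value under the translated uncertainty set $c+\Xi$ is

$$v(c;x,S)=\max_{u\in\Xi}\ \inf_{y\in S}\ f(x,y,c+u).$$

The optimal values of the two-stage problem and the K-adaptability problem are

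$$v(c)=\inf_{(x,S)}v(c;x,S)\qquad\text{and}\qquad v_K(c)=\inf_{(x,S):\,|S|\le K}v(c;x,S).$$

In the first infimum one may always take $S=\mathcal Y(x)$. The number of policies needed at location $c$ is

$$K^\star(c)=\min\{K\ge1:\ v_K(c)=v(c)\},$$

with $K^\star(c)=\infty$ if there is no such K.

We use three classical facts about nonempty compact convex sets $A,U\subseteq\mathbb R^d$. See Schneider (2014) for the first two.

**(F1)** For $t\ge0$, we have $\operatorname{vol}(A+tU)=\sum_{j=0}^dm_j(A,U)\,t^j$. The coefficient $m_j(A,U)$ is $\binom dj$ times the mixed volume of $d-j$ copies of $A$ and $j$ copies of $U$. It is nonnegative, and it is translation invariant and monotone under inclusion in each argument.

**(F2)** The intrinsic volumes $V_j(U)$ satisfy $m_j(r\mathbb B,U)=\kappa_{d-j}r^{d-j}V_j(U)$. For a polytope, $V_j(U)=\sum_G\operatorname{vol}_j(G)\gamma(G)$. Here $G$ ranges over the $j$-dimensional faces, and $\gamma(G)$ is the standard Gaussian measure of the normal cone $N(G)$ within $(\operatorname{lin}G)^\perp$.

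**(F3)** The Gaussian width $w(U)=\mathbb E[\max_{u\in U}\tilde g^\top u]$ satisfies Sudakov's identity $V_1(U)=\sqrt{2\pi}\,w(U)$ (see Mourtada 2023, equation (2.7)). Moreover, $V_j(U)\le V_1(U)^j/j!$ (Chevet 1976, McMullen 1991).

We set $m_j=V_j=0$ for $j>d$. Our main result is the following.

**Theorem 1.** *For every instance, every convex body $B\subseteq\mathbb R^d$ and every integer $j\ge1$,*

$$\int_B\binom{K^\star(c)-1}{j}\,dc\ \le\ m_j(B,-\Xi).\tag{2}$$

*In particular, for every $K\ge1$,*

$$\operatorname{vol}\{c\in B:\ v_K(c)>v(c)\}\ \le\ m_K(B,-\Xi).$$

The locations at which K policies fail form an open set. If the mixed volume vanishes, this set must be empty. In this way Theorem 1 contains the known dimension bounds.

**Corollary 1.** *Every instance satisfies $K^\star(c)\le\dim\Xi+1$ for all $c$. Every feasible instance of $\mathcal{PO}$ satisfies $K^\star(c)\le\min\{\dim\mathcal Y,\operatorname{rk}Q\}+1$ for all $c$.*

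The second statement is the theorem of Hanasusanto et al. (2015). The first gives the bound of Kurtz (2024) for costs that are concave on all of $\mathbb R^d$. The new content of Theorem 1 concerns all smaller values of K.

We derive Theorem 1 from a stronger statement about polyhedral problems. Call an instance *finite affine* if $\mathcal X$ and $\mathcal Y$ are finite, $f$ is affine in $\xi$, and $\Xi$ is a polytope. A menu $(x,S)$ is *optimal* at $c$ if $v(c;x,S)=v(c)$. An optimal menu is *irredundant* if no menu $(x,S')$ with $S'\subsetneq S$ is optimal. Let $K^+(c)$ be the largest size of an irredundant optimal menu, so that $K^+(c)\ge K^\star(c)$.

**Proposition 1.** *For finite affine instances, inequality (2) holds with $K^+$ in place of $K^\star$.*

The idea of the proof is as follows. The function $v$ is concave and piecewise affine, so it divides $B$ into cells. If a menu of size $k+1$ is irredundant at an interior point of a cell, then its policies are tied in the worst case throughout that cell. The adversary must offset every movement of $c$ that would break these $k$ ties. Hence a $k$-dimensional projection of the cell fits into the projection of a face of $-\Xi$, up to translation. This bounds the volume of the cell by a mixed volume. The bounds for the individual cells are then added by means of a coherent mixed subdivision, a construction due to Betke (1992) and Huber and Sturmfels (1995).

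**Remark 1 (Finding the Policies).** In a finite affine instance, take any optimal menu and inspect its policies once, deleting each one whose removal preserves the value. This takes one linear program per policy and produces an irredundant menu. The upper bounds in Section 3 use only (2), so by Proposition 1 they also apply to the size of this menu. Whenever that size is at most K, the menu solves the K-adaptability problem. For rational instances of $\mathcal{PO}$ without a first stage, the oracle-polynomial algorithm of Buchheim and Kurtz (2017) supplies the initial menu.

## 3. The K-Adaptability Problem with a Random Location

We now let the location $\tilde c$ be random, while the rest of the instance is arbitrary but fixed. The decision maker knows the set $\tilde c+\Xi$ when choosing a menu. Exactness always refers to the two-stage problem with this same set.

**Theorem 2.** *Let $\tilde c=c_0+\sigma\tilde g$ with $c_0\in\mathbb R^d$ and $\sigma>0$, and set $\theta=w(\Xi)/\sigma$. For every instance and every $j\ge1$,*

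$$\mathbb E\binom{K^\star(\tilde c)-1}{j}\ \le\ \frac{V_j(\Xi)}{(2\pi\sigma^2)^{j/2}}\ \le\ \frac{\theta^j}{j!}.\tag{3}$$

*Consequently:*

*(i) $\mathbb P[v_K(\tilde c)>v(\tilde c)]\le V_K(\Xi)/(2\pi\sigma^2)^{K/2}$ for every $K\ge1$.*

*(ii) $\mathbb E[K^\star(\tilde c)]\le1+\theta$.*

*(iii) If $\delta\in(0,1)$ and $K\ge\theta+\sqrt{2\theta\ln(1/\delta)}+\ln(1/\delta)$, then $v_K(\tilde c)=v(\tilde c)$ with probability at least $1-\delta$.*

Thus the role of the dimension in (1) is taken by the width of the uncertainty set, measured in units of the noise.

**Remark 2 (Estimated Uncertainty Sets).** A linear change of variables extends Theorem 2 to any positive definite covariance matrix $\Sigma$, with $\Sigma^{-1/2}\Xi$ in place of $\Xi/\sigma$. The noise may also come from data. Suppose that the uncertainty set is the mean of $n$ independent Gaussian observations with covariance $\Sigma$, plus a compact convex set $\Xi$ that depends only on the residuals. The mean is independent of the residuals. Conditionally on the residuals, statements (ii) and (iii) therefore hold with $\theta=\sqrt n\,w(\Sigma^{-1/2}\Xi)$.

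Theorem 1 also applies to other distributions. We call a density on $\mathbb R$ unimodal if its superlevel sets are intervals, and we write $\pi_I$ for the projection onto the coordinates in $I$.

**Theorem 3.** *Suppose that the components of $\tilde c$ are independent and have unimodal densities bounded by $\phi$. For every instance and every $j\ge1$,*

$$\mathbb E\binom{K^\star(\tilde c)-1}{j}\ \le\ \phi^j\sum_{I\subseteq\{1,\dots,d\},\ |I|=j}\operatorname{vol}_j(\pi_I\Xi).$$

### 3.1. Budget Uncertainty Sets

For $\Gamma>0$, consider the budget set $\Xi_\Gamma=\{u\in[0,1]^d:\sum_iu_i\le\Gamma\}$ of Bertsimas and Sim (2004).

**Corollary 2.** *Consider any instance with $\Xi\subseteq\Xi_\Gamma$.*

*(i) In the setting of Theorem 2,*

$$\mathbb E[K^\star(\tilde c)]-1\ \le\ \theta\ \le\ \frac\Gamma\sigma\sqrt{2\ln(1+d/\Gamma)}.$$

*(ii) In the setting of Theorem 3, for every $K\ge1$,*

$$\mathbb P[v_K(\tilde c)>v(\tilde c)]\ \le\ \Big(\frac{e^2\phi\,\Gamma d}{K^2}\Big)^K.$$

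Little noise is needed to improve on the dimension bound. For fixed $\Gamma$, the bound in (i) is $o(d)$ as soon as $\sigma d/\sqrt{\ln d}\to\infty$.

As an illustration, the largest route planning instances of Hanasusanto et al. (2015) have $d=735$ arcs, and the travel time on arc $i$ is $1+\xi_i/2$ times its length. Independent Gaussian errors with a standard deviation of 10% of the nominal travel times correspond to $\sigma=0.2$. For $\Gamma=3$, Corollary 2 shows that fewer than 51 policies are needed on average, compared with $d+1=736$.

## 4. Sharpness of the Bounds

The next result shows that the constants above cannot be improved, even for linear costs and binary recourse. Its proof relates $K^\star$ to the dimension of the face of $\Xi$ that contains a Euclidean projection. In statistics, the mean of this dimension is known as the degrees of freedom of constrained least squares. The integration by parts used for (iii) comes from that literature (Stein 1981, Meyer and Woodroofe 2000).

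**Theorem 4.** *Let $\Xi\subseteq\mathbb R^d$ be a nonempty polytope and $R=\max_{u\in\Xi}\|u\|$. There is a sequence of instances of $\mathcal{PO}$, with uncertainty set $\Xi$ and no first stage, whose policy numbers $K_n^\star$ have the following properties.*

*(i) For every $r>0$ and $j\ge1$, the body $B=r\mathbb B-\Xi$ satisfies*

$$\lim_{n\to\infty}\int_B\binom{K_n^\star(c)-1}{j}\,dc=m_j(B,-\Xi).$$

*(ii) For every $K\ge1$,*

$$\lim_{\sigma\to\infty}\ \liminf_{n\to\infty}\ (2\pi\sigma^2)^{K/2}\,\mathbb P[K_n^\star(\sigma\tilde g)>K]=V_K(\Xi).$$

*(iii) For every $\sigma>0$,*

$$\liminf_{n\to\infty}\mathbb E[K_n^\star(\sigma\tilde g)]\ \ge\ 1+\frac{w(\Xi)}\sigma-\frac{R^2}{2\sigma^2}.$$

**Corollary 3.** *Fix $\sigma>0$ and an integer $\Gamma\ge1$. As $d\to\infty$, the supremum of $\mathbb E[K^\star(\sigma\tilde g)]$ over all feasible instances of $\mathcal{PO}$ with uncertainty set $\Xi_\Gamma$ is*

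$$(1+o(1))\,\frac\Gamma\sigma\sqrt{2\ln d}.$$

For $\Gamma=1$, the selection problem from the introduction already attains both rates of Corollary 2. In particular, the gap between the Gaussian and the general unimodal rate is real.

**Proposition 2.** *Consider Example 1.*

*(i) For fixed $\sigma>0$, we have $\mathbb E[K^\star(\sigma\tilde g)]=(1+o(1))\sqrt{2\ln d}/\sigma$ as $d\to\infty$.*

*(ii) If $\tilde c$ is uniform on $[0,1/\phi]^d$ and $1\le K<d$, then*

$$\mathbb P[v_K(\tilde c)=v(\tilde c)]\ \le\ \frac{K(K+1)}{2\phi(d+1)}.$$

## 5. Conclusion

Under convex uncertainty in a concave objective, the dimension of the uncertainty set tells us when K policies are guaranteed never to fail. Its K-th mixed volumes bound how often they fail as the set is translated. For sets of small Gaussian width, such as budget sets, a noisy location therefore makes far fewer policies exact than the dimension suggests. Our argument relies on the concavity of the optimal value in the location. Uncertain constraints destroy this property, and we leave open which problems with constraint uncertainty admit a comparable bound.

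## E-Companion: Proofs

Theorem 1 rests on Proposition 1, which needs two lemmas.

Call a function *polyhedral concave* if it is the minimum of finitely many affine functions. The optimal value of a bounded linear maximization problem is polyhedral concave in the right-hand side, on the set where the problem is feasible.

Let $\psi$ be polyhedral concave on a full-dimensional polytope $A$, and define

$$A(z)=\arg\max_{c\in A}\,[\psi(c)-z^\top c],\qquad z\in\mathbb R^d.$$

The polytope $A(z)$ is full-dimensional for only finitely many $z$. We call these polytopes the *cells* of $\psi$. They cover $A$, their interiors are disjoint, and $\psi$ is affine with gradient $z$ on the cell $A(z)$. For a polytope $U$, we write $U^z=\arg\min_{u\in U}z^\top u$.

The first lemma is a form of the known mixed subdivision formula. We include its proof for completeness.

**Lemma 1.** *Let $A(z_1),\dots,A(z_p)$ be the cells of $\psi$, and let $U$ be a nonempty polytope. For every $j$,*

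$$\sum_{s=1}^pm_j(A(z_s),U^{z_s})\le m_j(A,U).$$

*Proof.* For $t>0$, define a polyhedral concave function on $A+tU$ by

$$\psi_t(q)=\max\{\psi(c):\ c\in A,\ u\in U,\ c+tu=q\}.$$

Maximizing $\psi_t(q)-z^\top q$ amounts to maximizing $\psi(c)-z^\top c-tz^\top u$ over $A\times U$. The set of maximizers $q$ is therefore $A(z)+tU^z$.

The dimension of this set does not depend on $t>0$. Hence the finite set $Z$ of gradients of the cells of $\psi_t$ does not depend on $t$, and it contains $z_1,\dots,z_p$. It follows that

$$\operatorname{vol}(A+tU)=\sum_{z\in Z}\operatorname{vol}(A(z)+tU^z)\qquad\forall t>0.$$

Comparing coefficients gives $m_j(A,U)=\sum_{z\in Z}m_j(A(z),U^z)$. All terms are nonnegative by (F1), which proves the claim. □

**Lemma 2.** *Let $P$ be a full-dimensional polytope, $G$ a polytope, and $L$ a linear subspace of codimension $k$. If $P$ is contained in a translate of $G+L$, then for every $j\ge1$,*

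$$m_j(P,G)\ge\binom kj\operatorname{vol}(P).$$

*Proof.* The claim is trivial for $j>k$, so let $j\le k$. By translation invariance, we may assume that $0\in G$ and $P\subseteq G+L$.

*Step 1.* Suppose first that $\operatorname{lin}G\cap L=\{0\}$. Since $G+L$ is full-dimensional, we have $\mathbb R^d=\operatorname{lin}G\oplus L$ and $\dim G=k$.

For $q$ in the orthogonal projection of $P$ onto $(\operatorname{lin}G)^\perp$, let $P_q=P\cap(q+\operatorname{lin}G)$. This slice lies in $(G+L)\cap(q+\operatorname{lin}G)$, which is a translate of $G$. Fubini's theorem gives

$$\operatorname{vol}(P+tG)=\int\operatorname{vol}_k(P_q+tG)\,dq.$$

By (F1) in dimension $k$, the coefficient of $t^j$ in $\operatorname{vol}_k(P_q+tG)$ is at least the corresponding coefficient in

$$\operatorname{vol}_k(P_q+tP_q)=(1+t)^k\operatorname{vol}_k(P_q).$$

The coefficients of a polynomial of degree at most $k$ are fixed linear combinations of its values at $0,\dots,k$. We may therefore integrate coefficient by coefficient, which yields the claim.

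*Step 2.* In general, choose $\ell\in\mathbb R^d$ that is not orthogonal to any of the finitely many nonzero subspaces of the form $\operatorname{lin}G'\cap L$, where $G'$ is a face of $G$. On $P$, define the polyhedral concave function

$$\psi(c)=\max\{\ell^\top(u-c):\ u\in G,\ u-c\in L\}=\min_{\eta\in L^\perp}\ \max_{u\in G}\ (\ell+\eta)^\top(u-c).$$

The equality and the attainment of the minimum follow from linear programming duality.

Let $P(z)$ be a cell of $\psi$ and $c$ an interior point of it. Let $u$ and $\eta$ be primal and dual optimal at $c$. The affine function

$$c'\mapsto\max_{u'\in G}(\ell+\eta)^\top(u'-c')$$

majorizes $\psi$ and agrees with it at $c$. Hence $z=-(\ell+\eta)$. Since $(\ell+\eta)^\top(u-c)=\ell^\top(u-c)=\psi(c)$, we have $u\in G^z$, and so $c\in G^z+L$. The set $G^z+L$ is closed, so $P(z)\subseteq G^z+L$.

Every vector in $\operatorname{lin}G^z\cap L$ is orthogonal to $z$ and to $\eta$, and therefore to $\ell$. By the choice of $\ell$, this subspace is $\{0\}$. Step 1 thus gives

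$$m_j(P(z),G^z)\ge\binom kj\operatorname{vol}(P(z)).$$

Summing over the cells and applying Lemma 1 completes the proof. □

**Proof of Proposition 1.** There are finitely many menus, and each function $v(\cdot\,;x,S)$ is polyhedral concave on $\mathbb R^d$. Hence $v$ is polyhedral concave, and $K^+$ is bounded and Borel measurable.

It suffices to treat polytopes $B$. Indeed, the interior of any convex body is exhausted by an increasing sequence of polytopes, so the general case follows from monotone convergence and (F1).

Let $P$ be a cell of $v$ on $B$, with gradient $z$, and set $G=\arg\max_{u\in\Xi}z^\top u$. Choose a point $c$ that maximizes $K^+$ over the interior of $P$. Let $(x,S)$ be an irredundant optimal menu at $c$ of size $K^+(c)=k+1$. Write the costs of its policies as

$$f_i(\xi)=z_i^\top\xi+a_i,\qquad i=0,\dots,k.$$

For a probability vector $\lambda$ on $\{0,\dots,k\}$, define

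$$\Phi_\lambda(c')=\max_{u\in\Xi}\sum_i\lambda_if_i(c'+u).$$

This function is affine in $c'$, with gradient $\sum_i\lambda_iz_i$. If $S_\lambda\subseteq S$ consists of the policies with positive weight, then

$$v(c')\le v(c';x,S_\lambda)\le\Phi_\lambda(c')\qquad\forall c'\in\mathbb R^d.\tag{EC.1}$$

By the minimax theorem, some $\lambda$ satisfies $\Phi_\lambda(c)=v(c;x,S)=v(c)$. The function $\Phi_\lambda-v$ is affine and nonnegative on $P$, and it vanishes at an interior point. Therefore $\Phi_\lambda=v$ on $P$ and $\sum_i\lambda_iz_i=z$. Irredundance and (EC.1) also imply that all $\lambda_i$ are positive.

*The policies are tied throughout $P$.* For $c'\in P$, let $u'$ maximize $\min_if_i(c'+u)$ over $u\in\Xi$. Then

$$v(c')\le\min_if_i(c'+u')\le\sum_i\lambda_if_i(c'+u')\le\Phi_\lambda(c')=v(c').$$

Equality holds throughout. Since all weights are positive, we conclude that

$$u'\in G\qquad\text{and}\qquad f_i(c'+u')=v(c')\quad\text{for } i=0,\dots,k.\tag{EC.2}$$

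*The vectors $z_0,\dots,z_k$ are affinely independent.* Otherwise, Carathéodory's theorem gives a probability vector $\lambda'$ with a zero component and $\sum_i\lambda_i'z_i=z$. Take $u'$ from (EC.2) for $c'=c$. Since $u'\in G$, it attains the maximum that defines $\Phi_{\lambda'}(c)$. Hence

$$\Phi_{\lambda'}(c)=\sum_i\lambda_i'f_i(c+u')=v(c).$$

By (EC.1), the smaller menu $(x,S_{\lambda'})$ is optimal at $c$, which contradicts irredundance.

*Conclusion.* The nonempty affine space $E=\{\xi:f_0(\xi)=\dots=f_k(\xi)\}$ therefore has codimension $k$, and (EC.2) shows that $P\subseteq E-G$. Lemma 2 and the choice of $c$ give

$$\int_P\binom{K^+(c')-1}{j}dc'\le\binom kj\operatorname{vol}(P)\le m_j(P,-G).$$

Since $-G=(-\Xi)^z$, we can sum over the cells and apply Lemma 1 with $A=B$, $\psi=v$ and $U=-\Xi$. This proves the proposition. □

**Proof of Theorem 1.** The function $f$ is bounded and uniformly continuous on compact sets. Hence the menu values are uniformly bounded and equicontinuous on compact sets, so $v$ and all $v_K$ are finite and continuous. The sets $\{K^\star>K\}=\{v_K>v\}$ are thus open, and $K^\star$ is measurable.

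Fix $n\ge1$. Choose $\rho>0$ such that, within $\mathcal X\times\mathcal Y\times(B+\Xi)$, moving each of the three arguments by at most $\rho$ changes $f$ by at most $1/n$ in total. Then choose:

- maps $x\mapsto\hat x\in\mathcal X$ and $y\mapsto\hat y\in\mathcal Y$ that have finite ranges and move each point by at most $\rho$;
- a polytope $\Xi_n\subseteq\Xi$ within Hausdorff distance $\rho$ of $\Xi$;
- for each pair $(\hat x,\hat y)$, a finite set $H(\hat x,\hat y)$ of affine functions whose minimum is within $1/n$ of $f(\hat x,\hat y,\cdot)$ on $B+\Xi$.

The last choice is possible by concavity and compactness.

For a menu $(x,S)$, let $H_{x,S}=\bigcup_{y\in S}H(\hat x,\hat y)$. By construction,

$$\Big|\,v(c;x,S)-\max_{u\in\Xi_n}\min_{h\in H_{x,S}}h(c+u)\Big|\le\frac2n\qquad\forall c\in B.\tag{EC.3}$$

Define a finite affine instance with uncertainty set $\Xi_n$ as follows. Its first-stage decisions are labels for the finitely many distinct sets $H_{x,\mathcal Y(x)}$ with $\mathcal Y(x)\ne\emptyset$. The policies available under such a set are its members, and policy $h$ has cost $h(\xi)$. Denote the optimal values of this instance by $v^n$ and $v_K^n$, and its policy number by $K_n^\star$.

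Inequality (EC.3) gives $v^n\le v+2/n$ on $B$. Any collection of at most K members of $H_{x,\mathcal Y(x)}$ lies in $H_{x,S}$ for some $S\subseteq\mathcal Y(x)$ with $|S|\le K$. Hence (EC.3) also gives $v_K^n\ge v_K-2/n$ on $B$.

If $c\in B$ and $v_K(c)>v(c)$, it follows that $v_K^n(c)>v^n(c)$ for all large $n$. Thus $\liminf_nK_n^\star\ge K^\star$ on $B$. Fatou's lemma, Proposition 1 and (F1) now yield

$$\int_B\binom{K^\star(c)-1}{j}dc\le\liminf_{n\to\infty}m_j(B,-\Xi_n)\le m_j(B,-\Xi).$$

The second assertion follows with $j=K$, because the integrand is at least 1 wherever $K^\star>K$. □

**Proof of Corollary 1.** As $t\to\infty$, we have $\operatorname{vol}(B-t\Xi)=O(t^{\dim\Xi})$. Hence $m_K(B,-\Xi)=0$ for $K=\dim\Xi+1$ and every $B$. By Theorem 1, the open set $\{v_K>v\}$ has measure zero, so it is empty.

For $\mathcal{PO}$, absorb $c$ into $\Xi$, and fix $x$ and $y^0\in\mathcal Y(x)$. The subspace $L=\operatorname{span}\{Q(y-y^0):y\in\mathcal Y\}$ has dimension at most $\min\{\dim\mathcal Y,\operatorname{rk}Q\}$. If $L=\{0\}$, one policy suffices. Otherwise, let $\pi$ be the orthogonal projection onto $L$. The function

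$$a(\eta)=\max\{\xi^\top(Cx+Qy^0):\ \xi\in\Xi,\ \pi\xi=\eta\}$$

is polyhedral concave on $\pi\Xi$, so it extends to such a function on $L$.

Consider the instance in $L$ with the single first-stage decision $x$, uncertainty set $\pi\Xi$ and costs $a(\eta)+\eta^\top Q(y-y^0)$. At location 0, it assigns the same value to each $S\subseteq\mathcal Y(x)$ as the original instance. By the first statement and the finiteness of $\mathcal Y$, some $S$ with $|S|\le\dim L+1$ has the same value as $\mathcal Y(x)$. This holds for every feasible $x$, which proves the claim. □

**Proof of Theorem 2.** For $j>d$, inequality (3) follows from Corollary 1, so let $j\le d$. We integrate over the level sets of the density, as in the computation of the Wills functional by Hadwiger (1975).

The density of $\tilde c$ is $p(\|c-c_0\|)$, where $p(r)=(2\pi\sigma^2)^{-d/2}e^{-r^2/(2\sigma^2)}$. For $0<s<p(0)$, its superlevel set at height $s$ is a ball $B_s$ of some radius $r(s)$. By Tonelli's theorem, Theorem 1 and (F2),

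$$\mathbb E\binom{K^\star(\tilde c)-1}{j}=\int_0^{p(0)}\!\!\int_{B_s}\binom{K^\star(c)-1}{j}\,dc\,ds\le V_j(\Xi)\int_0^{p(0)}\kappa_{d-j}\,r(s)^{d-j}\,ds.$$

For $j<d$, the last integral equals $\int_{\mathbb R^{d-j}}p(\|q\|)\,dq=(2\pi\sigma^2)^{-j/2}$. For $j=d$, it equals $p(0)=(2\pi\sigma^2)^{-d/2}$. Together with (F3), this proves (3). Statements (i) and (ii) follow with $j=K$ and $j=1$.

For (iii), we may assume $\theta>0$, since otherwise (ii) gives $K^\star(\tilde c)=1$ almost surely. The binomial theorem and (3) give

$$\mathbb E\big[(1+t)^{K^\star(\tilde c)-1}\big]\le e^{\theta t}\qquad\forall t\ge0.$$

Set $s=K-\theta>0$ and $t=s/\theta$. Markov's inequality and the standard estimate $(1+t)\ln(1+t)-t\ge t^2/(2+2t/3)$ yield

$$\mathbb P[K^\star(\tilde c)>K]\le e^{\theta t}(1+t)^{-K}\le\exp\Big(-\frac{s^2}{2\theta+2s/3}\Big).$$

With $b=\ln(1/\delta)$, the hypothesis reads $s\ge\sqrt{2\theta b}+b$. It implies $s(s-2b/3)\ge2\theta b$, so the right-hand side is at most $e^{-b}=\delta$. □

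**Proof of Theorem 3.** Let $B$ be an axis-parallel box with side lengths $l_1,\dots,l_d$. Adding a segment of length $l$ to a convex set increases its volume by $l$ times the volume of its projection along the segment. Applying this rule once per coordinate gives

$$m_j(B,-\Xi)=\sum_{|I|=j}\operatorname{vol}_j(\pi_I\Xi)\prod_{i\notin I}l_i.\tag{EC.4}$$

Let $p_i$ be the density of $\tilde c_i$. For $s_i\in(0,\phi)$, the set $\{p_i>s_i\}$ is a possibly empty interval of finite length $l_i(s_i)$, and $\int_0^\phi l_i(s_i)\,ds_i=1$. The joint density of $\tilde c$ is the integral, over $s\in(0,\phi)^d$, of the indicator function of the box $\prod_i\{p_i>s_i\}$.

The integral of $\binom{K^\star-1}{j}$ over this box is at most the right-hand side of (EC.4). This follows from Theorem 1 if the box has positive volume, and it is trivial otherwise. Integrating over $s$ contributes a factor 1 for each $i\notin I$ and a factor $\phi$ for each $i\in I$. □

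**Proof of Corollary 2.** For $u\in\Xi_\Gamma$, the weights $u_i/\Gamma$ sum to at most 1, and each is at most $1/\Gamma$. For $s>0$, convexity of the exponential function gives

$$\exp(s\,\tilde g^\top u/\Gamma)\le1+\frac1\Gamma\sum_ie^{s\tilde g_i}.$$

Maximize over $u\in\Xi$, take expectations, and apply Jensen's inequality to obtain

$$\exp(s\,w(\Xi)/\Gamma)\le(1+d/\Gamma)\,e^{s^2/2}.$$

The choice $s=\sqrt{2\ln(1+d/\Gamma)}$ and Theorem 2 prove (i).

For (ii), each projection $\pi_I\Xi$ with $|I|=K$ lies in a simplex of volume $\Gamma^K/K!$. Theorem 3 with $j=K$ therefore bounds the probability by

$$\binom dK\frac{(\phi\Gamma)^K}{K!}\le\frac{(\phi\Gamma d)^K}{(K!)^2}\le\Big(\frac{e^2\phi\,\Gamma d}{K^2}\Big)^K.\qquad\square$$

**Proof of Theorem 4.** Choose a finite set $Z_n\subseteq\mathbb R^d$ within Hausdorff distance $1/n$ of the unit sphere, with the following property: for each face $G$ of $\Xi$, any $\dim G$ or fewer points of $Z_n$ have linearly independent orthogonal projections onto $\operatorname{lin}G$. These are finitely many open and dense conditions, so a small perturbation of a fine net satisfies them.

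Let the columns of $Q$ be the points of $Z_n$, and let $\mathcal Y=\{y\in\{0,1\}^{|Z_n|}:\sum_iy_i=1\}$. This defines an instance of $\mathcal{PO}$ without a first stage whose policies have costs $z^\top\xi$, $z\in Z_n$.

Let $\Pi$ be the Euclidean projection onto $\Xi$. Let $D(c)$ be the dimension of the face that contains $\Pi(-c)$ in its relative interior. We claim that

$$\liminf_{n\to\infty}K_n^\star(c)\ge D(c)+1\qquad\forall c\in\mathbb R^d.\tag{EC.5}$$

To see this, let $u_n$ maximize $\min_{z\in Z_n}z^\top(c+u)$ over $u\in\Xi$. These functions converge uniformly on $\Xi$ to $-\|c+u\|$, whose unique maximizer is $\Pi(-c)$. Hence $u_n\to\Pi(-c)$.

Let $G_n$ be the face that contains $u_n$ in its relative interior. The finitely many faces that miss $\Pi(-c)$ have positive distance from it. For large $n$, therefore, $G_n$ contains $\Pi(-c)$, and $\dim G_n\ge D(c)$.

Now let $S\subseteq Z_n$ with $1\le|S|\le\dim G_n$. By the choice of $Z_n$, there is $q\in\operatorname{lin}G_n$ with $z^\top q=1$ for all $z\in S$. For small $\epsilon>0$, the point $u_n+\epsilon q$ lies in $\Xi$, and

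$$\min_{z\in S}z^\top(c+u_n+\epsilon q)\ge\min_{z\in Z_n}z^\top(c+u_n)+\epsilon.$$

Thus $S$ is not optimal. Hence $K_n^\star(c)\ge\dim G_n+1$, which proves (EC.5).

For each face $G$, the preimage of $\operatorname{relint}G$ under $\Pi$ is the orthogonal sum $\operatorname{relint}G+N(G)$. We use this decomposition for all three statements.

*(i)* The part of this preimage within distance $r$ of $\Xi$ has volume $\operatorname{vol}_i(G)\gamma(G)\kappa_{d-i}r^{d-i}$, where $i=\dim G$. By (F2),

$$\int_B(1+t)^{D(c)}dc=\sum_{i=0}^d(1+t)^i\kappa_{d-i}r^{d-i}V_i(\Xi)=\operatorname{vol}\big(r\mathbb B-(1+t)\Xi\big)=\operatorname{vol}(B-t\Xi).$$

Comparing coefficients gives $\int_B\binom{D(c)}jdc=m_j(B,-\Xi)$. By (EC.5) and Fatou's lemma, the lower limit of the integrals in (i) is at least $m_j(B,-\Xi)$. Theorem 1 gives the matching upper bound.

*(ii)* Rescaling the normal cones by $\sigma$ gives

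$$(2\pi\sigma^2)^{K/2}\,\mathbb P[D(\sigma\tilde g)=K]=\sum_{\dim G=K}\int_G\int_{N(G)}(2\pi)^{-(d-K)/2}e^{-\|q+u/\sigma\|^2/2}\,dq\,du.$$

By Fatou's lemma and (F2), the lower limit of the right-hand side as $\sigma\to\infty$ is at least $V_K(\Xi)$. For each $\sigma$, (EC.5) and Fatou's lemma also give

$$\liminf_{n\to\infty}\mathbb P[K_n^\star(\sigma\tilde g)>K]\ge\mathbb P[D(\sigma\tilde g)=K].$$

Theorem 2(i) gives the matching upper bound.

*(iii)* The map $\Pi$ is bounded and Lipschitz. On the interior of $\operatorname{relint}G+N(G)$, its Jacobian is the orthogonal projector onto $\operatorname{lin}G$. Hence $(\operatorname{div}\Pi)(-c)=D(c)$ almost everywhere. The symmetry of $\tilde g$ and Gaussian integration by parts give

$$\mathbb E[D(\sigma\tilde g)]=\mathbb E[(\operatorname{div}\Pi)(\sigma\tilde g)]=\frac1\sigma\,\mathbb E[\tilde g^\top\Pi(\sigma\tilde g)].$$

The point $\Pi(\sigma\tilde g)$ maximizes $\sigma\tilde g^\top u-\|u\|^2/2$ over $\Xi$, so

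$$\sigma\tilde g^\top\Pi(\sigma\tilde g)\ge\sigma\max_{u\in\Xi}\tilde g^\top u-\frac{R^2}2.$$

Therefore

$$\mathbb E[D(\sigma\tilde g)]\ge\frac{w(\Xi)}\sigma-\frac{R^2}{2\sigma^2}.\tag{EC.6}$$

Statement (iii) follows from (EC.5) and Fatou's lemma. □

**Proof of Corollary 3.** The upper bound is Corollary 2(i). For the lower bound, note that $R^2\le\Gamma$ for $\Xi_\Gamma$. Form $\Gamma$ disjoint blocks of $\lfloor d/\Gamma\rfloor$ coordinates, and select the largest component of $\tilde g$ in each block. The expected maximum of $m$ independent standard Gaussian variables is $(1+o(1))\sqrt{2\ln m}$. Hence $w(\Xi_\Gamma)\ge(1-o(1))\Gamma\sqrt{2\ln d}$, and Theorem 4(iii) completes the proof. □

**Proof of Proposition 2.** By Example 1, $K^\star(c)$ is the number of positive components of the vector $u$ with $u_i=(\tau-c_i)_+$. This vector is the Euclidean projection of $-c$ onto $\Delta$. Hence $K^\star(c)=D(c)+1$ for $\Xi=\Delta$. Inequality (EC.6) with $R=1$ and Theorem 2(ii) give

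$$1+\frac{w(\Delta)}\sigma-\frac1{2\sigma^2}\le\mathbb E[K^\star(\sigma\tilde g)]\le1+\frac{w(\Delta)}\sigma.$$

Since $w(\Delta)=\mathbb E[\max_i\tilde g_i]=(1+o(1))\sqrt{2\ln d}$, statement (i) follows.

For (ii), order the components of $c$ as $c_{(1)}\le\dots\le c_{(d)}$. We have $K^\star(c)\le K$ if and only if $c_{(K+1)}\ge\tau$, which is equivalent to

$$\sum_{i=1}^K\big(c_{(K+1)}-c_{(i)}\big)\ge1.$$

Under the uniform distribution, $\mathbb E[\tilde c_{(i)}]=i/(\phi(d+1))$. The sum therefore has expectation $K(K+1)/(2\phi(d+1))$, and Markov's inequality proves the claim. □
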